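\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ein}{\operatorname{Ein}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Qs}{\ensuremath{Q\sharp}}

\title{The KL Price of Unregularized Value Guidance\\ with Binary Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled decoding (CD) steers a language model by exponentiating its unregularized value function. Zhou et al.\ proposed \Qs{} instead, and separated the two methods using a three-valued reward. Their experiments use binary rewards, for which both methods have the same exact critic and rank tokens identically. We determine how far apart the methods can be in this case, assuming exact critics and deterministic transitions. As $p\to0$, raising a pass rate $p$ to a fixed accuracy $q\in(0,1)$ costs \Qs{} a KL divergence of $(1+o(1))\,q\ln(1/p)$. For $K$ stacked rounds of CD, that is, natural policy gradient, with nonnegative step sizes tuned to the task, the worst-case cost over finite-horizon tasks is
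\[
(1+o(1))\;qK\,\Ein^{-1}\!\big(\tfrac1K\ln(c_q/p)\big),\qquad \Ein(\lambda)=\textstyle\int_0^\lambda\frac{1-e^{-t}}{t}\,dt,
\]
uniformly in $K$, with an explicit constant $c_q$. Thus CD costs $\Theta(1/p)$, any fixed $K$ costs $\Theta(p^{-1/K})$, and $\Theta(\ln(1/p))$ rounds are necessary and sufficient to come within a constant factor of \Qs. When responses may have unbounded length, CD costs $\Theta(1/p)$ on \emph{every} task in which each token moves the success probability by $o(p)$. On one such task, a fair random walk, allowing arbitrary nonnegative combinations of past critics improves the exponent for fixed $K$ to exactly $1/(2K-1)$.
\end{abstract}

\section{Introduction}

Value-guided decoding improves a frozen language model $\piref$ by reweighting its next-token probabilities with a critic. Such methods are compared by the reward they reach and by their KL divergence from $\piref$. CD \cite{cd} and VAS \cite{vas} multiply the probability of a token by the exponential of its expected reward under $\piref$. The algorithm \Qs{} of Zhou et al.\ \cite{qsharp} uses the expected exponential of the reward, which gives the optimal trade-off in deterministic MDPs.

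To show that the difference matters, Zhou et al.\ give a two-step example with rewards $0$, $0.1$ and $1$, in which the expected reward points to the wrong branch \cite[Section 4.1]{qsharp}. This mechanism is unavailable when answers are simply right or wrong. Both weights are then increasing functions of the success probability under $\piref$: exponential for CD and affine for \Qs. Yet the main table of \cite{qsharp}, which uses binary rewards, reports roughly two to three times more KL for CD. How large can the gap be when CD has a perfect critic and its best temperature? Can it be closed by evaluating the guided policy and guiding again, as in \cite{iro}?

We answer both questions with matching bounds. The gap comes from a conflict of scales. CD responds to \emph{differences} of success probabilities, so it needs a coefficient of order $1/p$ to protect a response whose chance of success is $p$. It keeps that coefficient after success has become likely, and then pays heavily for small gains. \Qs{} responds to \emph{ratios} and has no such conflict. Additional rounds let CD divide the range from $p$ to $1$ among several critics.

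Earlier analyses of these updates bound the loss in reward, or treat infinitesimal steps. To our knowledge, none determines the KL needed for a given accuracy in a given number of rounds (Appendix~\ref{app:related}). Our results assume deterministic transitions, binary rewards and exact critics:
\begin{enumerate}
\item One round costs $(1+o(1))\frac{q}{4p}\ln\frac1{1-q}$ on every task in which each token moves the success probability by $o(p)$. This is exponential in the cost of \Qs. Such tasks have responses of unbounded length (Section~\ref{sec:one}).
\item We find the worst-case cost of $K$ stacked rounds over finite-horizon tasks as $p\to0$, including its leading constant, uniformly in $K$. The upper bound has no dependence on the horizon or the vocabulary. The lower bound uses one two-token task against all nonnegative step sizes (Section~\ref{sec:many}).
\item A fair random walk is as hard as the worst case up to a constant factor. On this walk, restarts and other nonnegative recombinations of a fixed number $K$ of critics reduce the cost to $p^{-1/(2K-1)+o(1)}$, and no further (Section~\ref{sec:walk}).
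\end{enumerate}

\section{Method}

\subsection{Preliminaries}

A \emph{task} $M$ is a rooted tree. The root is the prompt, a node $x$ is a prefix, and its finitely many children $xy$ are obtained by appending a token $y$. The reference policy $\piref(y\mid x)$ is positive on every child. Leaves are complete responses and have reward $0$ or $1$. A \emph{finite} task is a finite-horizon deterministic MDP, as in \cite{qsharp}. We also allow infinite trees on which $\piref$ reaches a leaf almost surely.

Let $V^\pi(x)$ be the probability of reward $1$ when $\pi$ continues from $x$. The unregularized critic is $Q^\pi(x,y)=V^\pi(xy)$. The \emph{accuracy} of $\pi$ is its value at the root, and the \emph{pass rate} $p\in(0,1)$ is the accuracy of $\piref$. The KL divergence between the response distributions is
\[
D(\pi)=\EE_\pi\sum_h \mathrm{KL}\big(\pi(\cdot\mid x_h)\,\|\,\piref(\cdot\mid x_h)\big).
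\]
Writing $\kl$ for the Bernoulli divergence, data processing gives, for any event $\mathcal E$,
\begin{equation}\label{eq:dp}
D(\pi)\ge\kl\big(\PP_\pi(\mathcal E)\,\|\,\PP_{\piref}(\mathcal E)\big)\ge \PP_\pi(\mathcal E)\ln\frac1{\PP_{\piref}(\mathcal E)}-\ln2 .
\end{equation}
The target accuracy $q\in(0,1)$ is fixed throughout, and implicit constants may depend on it.

\paragraph{The cost of \Qs.} With an exact critic, \Qs{} samples $y$ with probability proportional to
\[
\piref(y\mid x)\big(1+(e^{1/\eta}-1)V^{\piref}(xy)\big).
\]
This multiplies the weight of every correct response by $e^{1/\eta}$. For $q>p$ and a suitable $\eta$, it therefore has accuracy $q$ and divergence $\kl(q\|p)=q\ln(1/p)+O(1)$. By \eqref{eq:dp}, no policy does better.

\subsection{Guidance by unregularized critics}

\emph{Stacked guidance} starts from $\pi_0=\piref$ and, given step sizes $\lambda_1,\dots,\lambda_K\ge0$, sets
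\begin{equation}\label{eq:stack}
\pi_k(y\mid x)\propto\pi_{k-1}(y\mid x)\exp\big(\lambda_kV_{k-1}(xy)\big),\qquad V_k:=V^{\pi_k}.
\end{equation}
The case $K=1$ is CD at temperature $1/\lambda_1$. For general $K$, this is exact natural policy gradient \cite{kakade,akl} and the idealized update of \cite{iro}. Let $q_k$ be the accuracy of $\pi_k$. The cost on a task and the worst-case cost are
\[
C_K(M,q)=\inf_{\lambda_1,\dots,\lambda_K\ge0}\{D(\pi_K):q_K\ge q\},\qquad
\overline C_K(p,q)=\sup_{M\text{ finite, pass rate }p}C_K(M,q).
\]
The step sizes may thus be chosen with full knowledge of the task.

\paragraph{A basic upper bound.} By Jensen's inequality, the normalizer in \eqref{eq:stack} is at least $e^{\lambda_kV_{k-1}(x)}$. Telescoping along the path to $x$ gives
\[
\ln\frac{\PP_{\pi_K}(x)}{\PP_{\piref}(x)}\le\sum_k\lambda_k\big(V_{k-1}(x)-q_{k-1}\big).
\]
The likelihood ratio is bounded, so $\pi_K$ terminates almost surely. Averaging over leaves gives
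\begin{equation}\label{eq:klup}
D(\pi_K)\le q_K\sum_{k=1}^K\lambda_k .
\end{equation}

\paragraph{Restarts and recombination.} A \emph{positive scheme} may choose new coefficients $c_{kj}\ge0$ in each round:
\[
\pi_k(y\mid x)\propto\piref(y\mid x)\exp\Big(\sum_{j<k}c_{kj}V_j(xy)\Big).
\]
This includes stacking, discounting old critics, and restarting from $\piref$ with only the newest critic. We write $C_K^+(M,q)\le C_K(M,q)$ for the corresponding cost.

\section{Theory}

\subsection{CD pays exponentially more whenever no token is decisive}\label{sec:one}

Call a task \emph{$\delta$-fine} if $|V_0(xy)-V_0(xy')|\le\delta$ for all siblings $xy,xy'$. For $\delta<1$ such a task is infinite, since a deepest node with value in $(0,1)$ would have children of values $0$ and $1$. Section~\ref{sec:walk} gives an example with $\delta=2p^2$.

\begin{theorem}\label{thm:fine}
Every $\delta$-fine task $M$ with pass rate $p\le q/2$ satisfies
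\[
C_1(M,q)\ge\frac q8\min\Big\{\frac q{6p},\frac1\delta\Big\}.
\]
If $p\to0$ and $\delta/p\to0$, then, uniformly over these tasks,
\[
C_1(M,q)=(1+o(1))\,\frac q{4p}\ln\frac1{1-q}.
\]
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_1>0$. At a node $x$, let $\Delta=V_0(xy)-V_0(x)$ with $y\sim\piref(\cdot\mid x)$. It has mean zero and lies in an interval of length $\delta$.

\emph{Accuracy.} Let $\psi(z)=e^z-1-z$. Since $\psi(z)/z^2$ is increasing, for $t\ge0$ we have
\[
1+\delta^{-2}\psi(-t\delta)\,\EE\Delta^2\le\EE e^{\pm t\Delta}\le1+\delta^{-2}\psi(t\delta)\,\EE\Delta^2 .
\]
Also $\psi(z)\le\psi(1-e^z)$ for $z\ge0$. Indeed, this says $\exp(1-e^z)\ge1-z$, and for $z<1$ the power series of $e^z-1$ is termwise at most that of $-\ln(1-z)$. Consequently
\[
\EE e^{-t_-\Delta}\le\EE e^{\lambda\Delta}\le\EE e^{-t_+\Delta},\qquad t_-=\frac{\ln(1+\lambda\delta)}\delta,\quad t_+=\frac{e^{\lambda\delta}-1}\delta .
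\]
Under $\pi_1$, the mean of $e^{-(\lambda+t)\Delta}$ is $\EE e^{-t\Delta}/\EE e^{\lambda\Delta}$. Put $S_\mu(m)=(1-e^{-\mu m})/(1-e^{-\mu})$. Under $\pi_1$, the bounded process $S_{\lambda+t}(V_0(x_h))$ is then a submartingale for $t=t_-$ and a supermartingale for $t=t_+$. It ends at the reward, so
\begin{equation}\label{eq:kimura}
S_{\lambda+t_-}(V_0(x))\le V_1(x)\le S_{\lambda+t_+}(V_0(x)).
\end{equation}
Since $S_\mu(m)\le(1+\mu)m$, we get in particular
\begin{equation}\label{eq:linear}
V_1\le(1+3\lambda)V_0\qquad\text{whenever }\lambda\delta\le1 .
\end{equation}

\emph{Divergence.} Let $\kappa(t)=\ln\EE e^{t\Delta}$. At $x$, the expected increase of $V_0$ under $\pi_1$ is $\int_0^\lambda\kappa''(t)\,dt$, and the local KL is $\int_0^\lambda t\kappa''(t)\,dt$. Unless both vanish, the ratio of the KL to the increase is the mean of a density proportional to $\kappa''$ on $[0,\lambda]$. It is therefore nondecreasing in $\lambda$.

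From $|\kappa'''|\le\delta\kappa''$ we get $e^{-\lambda\delta}\le\kappa''(\lambda-t)/\kappa''(t)\le e^{\lambda\delta}$. Hence this mean lies between $\lambda/(1+e^{\lambda\delta})$ and $\lambda/(1+e^{-\lambda\delta})$. The expected increases sum to $q_1-p$, so for every $\lambda'\in[0,\lambda]$,
\begin{equation}\label{eq:ratio}
\frac{\lambda'(q_1-p)}{1+e^{\lambda'\delta}}\le D(\pi_1)\le\frac{\lambda(q_1-p)}{1+e^{-\lambda\delta}} .
\end{equation}

If $q_1\ge q$, then \eqref{eq:linear} forces $\lambda\ge\min\{q/(6p),1/\delta\}$, and \eqref{eq:ratio} gives the first claim. For the second, put $\lambda_*=\frac1{2p}\ln\frac1{1-q}$. By \eqref{eq:kimura}, $q_1=1-e^{-2\lambda p}+o(1)$ uniformly over $\lambda\le2\lambda_*$. So accuracy $q$ requires $\lambda\ge(1-o(1))\lambda_*$, and some $\lambda=(1+o(1))\lambda_*$ has $q\le q_1\le q+o(1)$. By \eqref{eq:ratio}, the cost is $(1+o(1))q\lambda_*/2$.
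\end{proof}

\subsection{The exact worst-case cost of $K$ rounds}\label{sec:many}

Define the exponential integrals
\[
\Ein(\lambda)=\int_0^\lambda\frac{1-e^{-t}}t\,dt,\qquad E_1(\lambda)=\int_\lambda^\infty\frac{e^{-t}}t\,dt .
\]
They satisfy $\Ein(\lambda)=\gamma+\ln\lambda+E_1(\lambda)$, where $\gamma$ is Euler's constant. Let $z_q>0$ solve $E_1(z_q)=\ln(1/q)$, and for small $p$ put
\[
L=\ln(e^\gamma z_q/p),\qquad T=T_K(p,q)=K\Ein^{-1}(L/K).
\]
The following is our main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every fixed $q\in(0,1)$,
\[
\lim_{p\to0}\ \sup_{K\ge1}\ \left|\frac{\overline C_K(p,q)}{q\,T_K(p,q)}-1\right|=0 .
\]
\end{theorem}

\paragraph{A fixed number of rounds.} Since $\Ein^{-1}(u)\sim e^{u-\gamma}$ as $u\to\infty$, for fixed $K$ we obtain
\[
\overline C_K(p,q)\sim qKe^{-\gamma}\,(e^\gamma z_q/p)^{1/K}.
\]
For CD this is $qz_q/p$. The tasks in the second part of Theorem~\ref{thm:fine} are therefore all within a constant factor of the worst case.

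\paragraph{How many rounds match \Qs?} If $K/\ln(1/p)\to\alpha\in(0,\infty)$, the worst-case cost divided by the cost of \Qs{} tends to $\alpha\Ein^{-1}(1/\alpha)>1$. The ratio stays bounded if and only if $K=\Omega(\ln(1/p))$. It tends to $1$ if and only if $K/\ln(1/p)\to\infty$. By comparison, \Qs{} needs only $V_0$. Its iterations in \cite{qsharp} collect data for this one critic.

\paragraph{Where the formula comes from.} Set $U_\lambda(0)=0$ and, for $m\in(0,1]$,
\begin{equation}\label{eq:U}
U_\lambda(m)=\exp\Big(-\int_m^1\frac{e^{-\lambda t}}t\,dt\Big)=m\,e^{\Ein(\lambda)-\Ein(\lambda m)} .
\end{equation}
One round raises a value $m$ to at least $U_\lambda(m)$ (Lemma~\ref{lem:gain}). This is nearly an equality on a chain of small risks of irreversible failure (Lemma~\ref{lem:chain}). On such a chain, small values grow by about $e^{\Ein(\lambda)}$ per round, so concavity makes $T$ the smallest sufficient total step size, to leading order.

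To turn step size into KL, we insert a correct but very unlikely shortcut. Any schedule strong enough to get through the chain also switches to the shortcut, and pays its log-probability.

\subsection{Fair coins and recombined critics}\label{sec:walk}

The shortcut has exponentially small probability, and stacking never discards a critic. A polynomial cost persists without either feature. In the task $W_n$, a counter starts at $n$ and each token adds $+1$ or $-1$, with equal reference probabilities. The response ends with reward $0$ at position $0$ and reward $1$ at position $n^2$. The pass rate is $p=1/n$.

\begin{theorem}\label{thm:walk}
(a) For all $n\ge2$ and $K\ge1$,
\[
C_K(W_n,q)\ge\frac q{13}\,K\big((qn/2)^{1/K}-1\big).
\]
(b) For fixed $K\ge1$ and $n\to\infty$,
\[
C_K^+(W_n,q)=n^{1/(2K-1)+o(1)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:walk}. Since $\Ein(\lambda)\ge\ln(1+\lambda)$, part (a) is $\Omega(T_K(1/n,q))$ for large $n$, uniformly in $K$. Part (b) shows that recombination strictly helps on this task when $K\ge2$. Even so, no fixed number of rounds approaches the $O(\ln n)$ cost of \Qs.

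\section{Limitations \& Conclusion}

Our results isolate the cost of the guidance rule. They do not include estimation error, top-$k$ truncation or blockwise decoding, so they do not predict the ratios measured in \cite{qsharp}. The lower bounds do not cover negative or state-dependent coefficients, or critics that include the KL penalty. For positive schemes we determine the exponent on $W_n$ only, and their worst case over finite tasks remains open.

The upper bound needs binary rewards, as chaining the example of \cite{qsharp} shows. Take nodes $1,\dots,K+1$. Stopping at node $i$ pays $r_i=0.1(K+1-i)/K$, and continuing past the last node pays $1$. Let $\piref$ continue with probability $\epsilon=0.05/K$. Since $r_{i+1}+\epsilon<r_i$, induction shows that round $k$ of any positive scheme continues with probability at most $\epsilon$ at every node $i\le K+1-k$. Hence $\pi_K$ earns at most $0.15$.

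With binary rewards, unregularized guidance can reach any accuracy below $1$ on a finite task. Its worst-case KL cost is exponential in that of \Qs{} after one round, and stacking needs logarithmically many rounds to reduce the gap to a constant factor.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Guided decoding.} The closest result is the example of Zhou et al.\ \cite{qsharp}, which compares one round of CD with \Qs{} as the temperature tends to zero. We compare the methods at equal accuracy, with binary rewards and optimal tuning. Zhang et al.\ \cite{iro} apply \eqref{eq:stack} to frozen language models. Under concentrability, they bound its optimization error in reward by $\widetilde O(H/\sqrt K)$ at horizon $H$. Einbinder et al.\ \cite{filter} use the martingale property of $V_0$ to control a different decoder, which removes tokens below a threshold.

\paragraph{Policy optimization.} Upper and lower bounds on the reward gap of exact natural policy gradient appear in \cite{akl,jpr,bk1,bk2}. Chains on which improvement advances one state per round, like the one in our concluding section, are standard in that literature. M\"uller and Cayci \cite{mc} prove, for discounted MDPs, that the continuous-time flow passes through the optimal regularized policies. Shenfeld et al.\ \cite{razor} argue that on-policy learning favors successful policies of small KL. Theorem~\ref{thm:main} quantifies how many discrete token-level steps are needed for this property to hold in the worst case.

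\paragraph{Techniques.} The function $S_\mu$ is Kimura's fixation probability \cite{kimura}, and \eqref{eq:kimura} is the usual exponential-martingale argument with Bennett's moment bound. Hled\'ik et al.\ \cite{hbt} study the KL divergence between selected and neutral evolution and connect it to KL control, an analogue of the comparison in Section~\ref{sec:one}. Inequality \eqref{eq:klup} is a standard mirror-descent computation. Lemma~\ref{lem:gain} uses the verification method of gambling theory \cite{ds}. These estimates are tools, and our contribution is the KL costs in Theorems~\ref{thm:fine}--\ref{thm:walk}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The two lemmas used here are proved at the end of this subsection. The function $\Ein$ is increasing and concave, and
\[
\gamma+\ln\lambda\le\Ein(\lambda)\le\min\{\lambda,\ 1+\ln\max(1,\lambda)\}.
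\]
In particular $T\ge L\to\infty$. The function $U_\lambda(m)$ is continuous and nondecreasing in both arguments, and
\begin{equation}\label{eq:Ubounds}
\max\{m,e^{-E_1(\lambda m)}\}\le U_\lambda(m)\le me^{\Ein(\lambda)} .
\end{equation}

Every sequence of pairs $(p,K)$ with $p\to0$ has a subsequence on which $K$ is constant or tends to infinity. It suffices to treat these two cases. If $K$ is constant, then for each fixed $\alpha>0$,
\begin{equation}\label{eq:fixed}
T=\Theta(p^{-1/K}),\qquad p\,e^{-\gamma}e^{K\Ein(\alpha T/K)}\to\alpha^Kz_q .
\end{equation}
If $K\to\infty$, then for each fixed real $c$,
\begin{equation}\label{eq:growing}
K\Ein^{-1}\big((L+c)/K\big)=(1+o(1))\,T .
\end{equation}
To see \eqref{eq:growing}, note that the derivative of $\ln\Ein^{-1}$ at $u=\Ein(\lambda)$ is $1/(1-e^{-\lambda})\le1+1/u$. The logarithm of the ratio is therefore $O(1/K+1/L)$.

\paragraph{Upper bound.} Use a common step $\lambda$, and set $m_0=p$ and $m_{k+1}=U_\lambda(m_k)$. Lemma~\ref{lem:gain} gives $q_K\ge m_K$ on every finite task with pass rate $p$. If $m_K\ge q$, continuity lets us reduce the common step until $q_K=q$. Then \eqref{eq:klup} gives $C_K(M,q)\le qK\lambda$. So it suffices to obtain $m_K\ge q$ with $K\lambda\le(1+\epsilon)T$, for each fixed $\epsilon>0$. By \eqref{eq:U} and \eqref{eq:Ubounds},
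\begin{equation}\label{eq:iterate}
\ln\frac{m_k}p=k\Ein(\lambda)-\sum_{j<k}\Ein(\lambda m_j),\qquad\text{and}\qquad \lambda m_{K-1}\ge z_q\ \Longrightarrow\ m_K\ge q .
\end{equation}

For constant $K$, take $\lambda=(1+\epsilon)T/K$. Then $m_j=O(p^{1-j/K})$, so $\lambda m_j\to0$ for $j\le K-2$. By \eqref{eq:iterate} and \eqref{eq:fixed},
\[
\lambda m_{K-1}=(1+o(1))\,p\,e^{-\gamma}e^{K\Ein(\lambda)}\to(1+\epsilon)^Kz_q>z_q .
\]

For $K\to\infty$, suppose that $m_K<q$. For every $j<K$,
\[
\ln\frac{m_{j+1}}{m_j}=\int_{m_j}^1\frac{1-e^{-\lambda t}}t\,dt\ge(1-q)(1-e^{-\lambda}).
\]
Also $\lambda m_{K-1}\le\min(z_q,\lambda)$. Summing a geometric series gives
\[
\sum_{j<K}\Ein(\lambda m_j)\le\frac{\min(z_q,\lambda)}{1-\exp(-(1-q)(1-e^{-\lambda}))}\le c,
\]
where $c$ depends only on $q$. By \eqref{eq:iterate}, $K\Ein(\lambda)<\ln(q/p)+c$. Choosing $K\Ein(\lambda)=\ln(q/p)+c$ therefore ensures $m_K\ge q$, and \eqref{eq:growing} gives $K\lambda=(1+o(1))T$.

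\paragraph{Lower bound: the task.} Fix $\epsilon\in(0,q/4)$, and put $\rho=1+\epsilon$ and $\ell=(1-3\epsilon)T$. If $\ell\le\ln(2/p)$, then \eqref{eq:dp} already gives a cost of at least $q\ell-2\ln2$ on any task. So assume $\ell>\ln(2/p)$. Since $E_1((1-\epsilon)z_q)>\ln(1/q)$, we can fix $\omega>1$, depending only on $q$ and $\epsilon$, with
\begin{equation}\label{eq:omega}
U_{\omega(1-\epsilon)z_q}(1/\omega)=\exp\Big(-\int_1^\omega\frac{e^{-(1-\epsilon)z_qt}}t\,dt\Big)<q .
\end{equation}

A \emph{$\rho$-chain} is a path of nodes with two tokens each. One token ends the response with reward $0$. The other continues along the path and has reference probability at least $1/\rho$. Any survival probability $a\in(0,1)$ can be realized with $\lceil\ln(1/a)/\ln\rho\rceil$ nodes. The task has three consecutive parts:
\begin{enumerate}
\item A $\rho$-chain with survival probability $a_0=1/\omega$.
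\item A fork. Its \emph{shortcut} token has probability $s_0=1/(1+e^\ell)$ and ends with reward $1$. Its other token leads to the third part.
\item A $\rho$-chain with survival probability $b_0$, ending with reward $1$.
\end{enumerate}
Choose $b_0$ so that $s_0+(1-s_0)b_0=\omega p$. Since $s_0<p/2$, we have $0<b_0\le\omega p$ for small $p$. The pass rate is $p$.

Let $a_k,s_k,b_k$ be these three probabilities under $\pi_k$. The value of the fork is $v_k=s_k+(1-s_k)b_k$, and $q_k=a_kv_k$. Lemma~\ref{lem:chain} and \eqref{eq:stack} give
\begin{equation}\label{eq:dyn}
a_k\le U_{\rho\lambda_kv_{k-1}}(a_{k-1}),\qquad b_k\le b_{k-1}e^{\Ein(\rho\lambda_k)},\qquad \logit s_k=-\ell+\sum_{i\le k}\lambda_i(1-b_{i-1}).
\end{equation}
We claim that, for small $p$, every schedule with $q_K\ge q$ has $a_Ks_K\ge q-\epsilon$. Applying \eqref{eq:dp} to the event that the shortcut is used then gives $D(\pi_K)\ge(q-\epsilon)\ell-\ln2$. As $\epsilon$ is arbitrary, the claim proves the theorem.

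\paragraph{Lower bound: the shortcut is unavoidable.} Suppose the claim fails along a sequence with $p\to0$. Then $(1-s_K)b_K>\epsilon$, so $b_K>\epsilon$ and $\logit s_K<\ln(1/\epsilon)$. Let $j\ge1$ be the first round with $b_j>\epsilon$. By the last part of \eqref{eq:dyn}, for small $p$,
\begin{equation}\label{eq:budget}
\rho\sum_{k\le j}\lambda_k\le\frac{1+\epsilon}{1-\epsilon}\big(\ell+\ln(1/\epsilon)\big)\le(1-\epsilon)T .
\end{equation}
Here we used $(1+\epsilon)(1-3\epsilon)<(1-\epsilon)^2$. Concavity, with the list of steps padded by zeros to length $K$, yields
\begin{equation}\label{eq:concave}
\ln\frac\epsilon{\omega p}<\sum_{k\le j}\Ein(\rho\lambda_k)\le K\Ein\big((1-\epsilon)T/K\big).
\end{equation}
If $K\to\infty$, this contradicts \eqref{eq:growing}.

Now let $K$ be constant. By \eqref{eq:budget} and \eqref{eq:dyn}, we have $\lambda_k=O(p^{-1/K})$ and $b_k=O(p^{1-k/K})$ for $k\le j$. Hence $j=K$. Moreover, passing from $b_{K-1}=O(p^{1/K})$ to $b_K>\epsilon$ requires $\lambda_K=\Omega(p^{-1/K})$. The shortcut must therefore have been negligible before the last round:
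\[
\logit s_{K-1}\le\ln(1/\epsilon)-\lambda_K/2,\qquad\text{so}\qquad s_k\le s_{K-1}=o(p)\quad(k<K).
\]
It follows that
\[
v_k\le(1+o(1))\,\omega p\exp\Big(\sum_{i\le k}\Ein(\rho\lambda_i)\Big)\qquad(k<K).
\]
In particular, $\lambda_kv_{k-1}=O(p^{1-k/K})\to0$ for $1\le k<K$. So the first chain has barely changed: \eqref{eq:dyn} and \eqref{eq:Ubounds} give $a_{K-1}\le(1+o(1))/\omega$.

For the last round, use $\rho\lambda_K\le e^{\Ein(\rho\lambda_K)-\gamma}$ together with \eqref{eq:concave} and \eqref{eq:fixed}:
\[
\rho\lambda_Kv_{K-1}\le(1+o(1))\,\omega p\,e^{-\gamma}e^{K\Ein((1-\epsilon)T/K)}\le\omega(1-\epsilon)z_q+o(1).
\]
By \eqref{eq:dyn} and \eqref{eq:omega}, $\limsup a_K<q$. This contradicts $a_K\ge q_K\ge q$. \qed

\begin{lemma}\label{lem:gain}
On a finite task, stacked guidance satisfies $V_k(x)\ge U_{\lambda_k}(V_{k-1}(x))$ at every node.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_k$ and $U=U_\lambda$. We first show that, for $m\in(0,1]$ and $z\in[0,1]$,
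\begin{equation}\label{eq:tangent}
e^{\lambda z}\big(U(z)-U(m)\big)\ge\frac{U(m)}m(z-m).
\end{equation}
For $z=0$ this is an equality. For $z>0$, let $F(m)=U(m)\big(1+e^{-\lambda z}(z-m)/m\big)$. Using $U'(m)=U(m)e^{-\lambda m}/m$, we compute
\[
F'(m)=\frac{zU(m)e^{-\lambda(z+m)}}m\Big(\frac{e^{\lambda z}-1}z-\frac{e^{\lambda m}-1}m\Big).
\]
Since $(e^{\lambda t}-1)/t$ is nondecreasing, $F(m)\le F(z)=U(z)$. This is \eqref{eq:tangent}.

The lemma holds at leaves and at nodes of value $0$. At any other node, put $m=V_{k-1}(x)$ and $z=V_{k-1}(xy)$, and average \eqref{eq:tangent} over $y\sim\pi_{k-1}(\cdot\mid x)$. The right side averages to zero, so
\[
\sum_y\pi_k(y\mid x)\,U(V_{k-1}(xy))\ge U(m).
\]
Backward induction finishes the proof.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose a $\rho$-chain has survival probability $a$ under $\pi_{k-1}$ and ends at a node where $V_{k-1}=v$. Under stacked guidance, its survival probability under $\pi_k$ is at most $U_{\rho\lambda_kv}(a)$.
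\end{lemma}

\begin{proof}
Let $a=t_0<t_1<\dots<t_r=1$ be the survival probabilities under $\pi_{k-1}$ from successive nodes. Guidance never raises the odds of a failing token, so $t_{i+1}\le\rho t_i$. These odds are $o_i=t_{i+1}/t_i-1$, and round $k$ multiplies them by $e^{-\lambda_kvt_{i+1}}$. By concavity of the logarithm, the negative logarithm of the new survival probability is
\[
\sum_i\ln\big(1+o_ie^{-\lambda_kvt_{i+1}}\big)\ge\sum_ie^{-\lambda_kvt_{i+1}}\ln\frac{t_{i+1}}{t_i}\ge\int_a^1\frac{e^{-\rho\lambda_kvt}}t\,dt .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:walk}}\label{app:walk}

Let $N=n^2$. By induction, every policy of a positive scheme depends only on the position $i$. It is thus a finite birth--death chain, with finite expected absorption time. Let $\sigma_k(i)$ be its probability of moving up, and put
\[
\theta_k=\logit\sigma_k,\qquad w_k(i)=V_k(i+1)-V_k(i),\qquad d_k(i)=w_k(i)+w_k(i-1).
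\]
The definition of the scheme and the Bellman equation give
\begin{equation}\label{eq:walk}
\theta_k(i)=\sum_{j<k}c_{kj}d_j(i),\qquad w_k(i)=w_k(i-1)e^{-\theta_k(i)},\qquad\sum_{i=0}^{N-1}w_k(i)=1 .
\end{equation}
Hence $w_k>0$ and $\theta_k\ge0$, and $w_k,d_k,\theta_k$ are all nonincreasing in $i$.

\paragraph{Part (a).} We may assume $qn>2$. Put $\tau=\frac K3((qn/2)^{1/K}-1)\le n/6$. As long as $\lambda_1+\dots+\lambda_k\le\tau$, we claim that
\[
V_k(i)\le\frac iN\prod_{l\le k}(1+3\lambda_l)\le\frac{qn}2\cdot\frac iN .
\]
The second inequality is AM--GM. For the first, the claim at $k-1$ gives $d_{k-1}\le2V_{k-1}(1)\le1/n$. So \eqref{eq:linear} applies with reference policy $\pi_{k-1}$ and $\delta=1/n$. In particular, $q_k\le q/2$ and $d_k\le1/n$ in all these rounds.

A schedule with $q_K\ge q$ therefore has a first round $j$ at which the total step exceeds $\tau$. Let $\lambda_k'=\lambda_k$ for $k<j$, and let $\lambda_j'=\tau-\sum_{k<j}\lambda_k$. Then
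\[
\theta':=\sum_{k\le j}\lambda_k'd_{k-1}\le\min(\theta_K,1/6).
\]
Under $\pi_K$, the one-step drift of $V_{k-1}$ is $d_{k-1}(\sigma_K-\sigma_{k-1})\le d_{k-1}(\sigma_K-\frac12)$. Summing along the walk $(X_h)$ gives
\[
\frac{q\tau}2\le\sum_{k\le j}\lambda_k'(q_K-q_{k-1})\le\EE_{\pi_K}\sum_h\theta'(X_h)\big(\sigma_K(X_h)-\tfrac12\big).
\]
By Pinsker's inequality, the local KL is at least
\[
2(\sigma_K-\tfrac12)^2=(\sigma_K-\tfrac12)\tanh(\theta_K/2)\ge0.49\,\theta'(\sigma_K-\tfrac12).
\]
Thus $D(\pi_K)\ge0.245\,q\tau$, which proves (a).

\paragraph{Visit counts for part (b).} Symbols without a round index now refer to $\pi_K$. Define
\[
\Gamma(i)=\frac{1-V(i)}{w(i)}=\sum_{r=0}^{N-1-i}\exp\Big(-\sum_{l=i+1}^{i+r}\theta(l)\Big).
\]
From position $i$, the probability of never returning is
\[
\frac{\sigma(i)w(i)}{1-V(i)}+\frac{(1-\sigma(i))w(i-1)}{V(i)}=\frac{\sigma(i)}{V(i)\Gamma(i)} .
\]
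A position $i\ge n$ is reached with probability $V(n)/V(i)$. So the expected number of visits to $i$ is at most $2\Gamma(i)$, and for $i\ge n$ it is at least $q_K\Gamma(i)$. The local KL lies between $c\min(\theta,1)^2$ and $\theta^2/8$, for an absolute constant $c>0$. Therefore
\begin{equation}\label{eq:green}
c\,q_K\sum_{i=n}^{N-1}\min(\theta(i),1)^2\,\Gamma(i)\le D(\pi_K)\le\frac14\sum_{i=1}^{N-1}\theta(i)^2\,\Gamma(i).
\end{equation}

\paragraph{Part (b): lower bound.} Suppose that, along a sequence $n\to\infty$, some positive schemes have $q_K\ge q$ and $D(\pi_K)\le n^\beta$, where $0<\beta<1/(2K-1)$. We will show that, on a logarithmic scale, $\theta$ has at most $K$ plateaus, and that they are too short to cover the range from $n$ to $N$.

For $s\in(0,1)$ let $i_s=\lfloor n^{1+s}\rfloor$. By Helly's selection theorem for monotone functions, we may pass to a subsequence on which the following limits exist in $[-\infty,\infty]$ for all $s$:
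\[
h_{kj}(s)=\lim\log_n\big(n\,c_{kj}d_j(i_s)\big),\qquad g_k(s)=\lim\log_n\big(n\,\theta_k(i_s)\big)=\max_{j<k}h_{kj}(s).
\]
They are nonincreasing in $s$, and $g_0=-\infty$. For $i<i'$, \eqref{eq:walk} gives
\[
\sum_{i<l<i'}\theta_j(l)\le\ln\frac{d_j(i)}{d_j(i')}\le\sum_{i\le l\le i'}\theta_j(l).
\]
For $s<s'$, this has two consequences:
\begin{itemize}
\item[(i)] If $g_j(s')+s'>0$, then $d_j(i_{s'})/d_j(i_s)$ decays faster than any power of $n$. So $h_{kj}(s)<\infty$ implies $h_{kj}(s')=-\infty$.
\item[(ii)] If $g_j(s)+s'<0$, then $d_j(i_{s'})/d_j(i_s)\to1$. So $h_{kj}(s)=h_{kj}(s')$.
\end{itemize}
Let $t_j=\inf\{s\in(0,1):g_j(s)+s>0\}$, with $t_j=1$ if this set is empty.

\emph{Step 1: if $g_k<\infty$ on $(0,1)$, then $g_k$ is constant on each component of $(0,1)\setminus\{t_1,\dots,t_{k-1}\}$.} The constant may be $-\infty$. We use induction on $k$, the case $k=0$ being immediate. Fix $j<k$. Since $h_{kj}<\infty$, (i) and monotonicity give $h_{kj}=-\infty$ on $(t_j,1)$.

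If $t_j>0$, then $g_j<\infty$ everywhere by monotonicity. By induction, $g_j$ is constant on each component of $(0,t_j)\setminus\{t_1,\dots,t_{j-1}\}$. On such an open interval, $g_j(s)+s\le0$ holds throughout, and hence holds strictly. By (ii), $h_{kj}$ is constant there. Taking the maximum over $j$ proves the step.

\emph{Step 2: $g_K(s)+s\le\beta$ for all $s$.} Suppose $g_K(s)+s>0$. For large $n$ and $n\le i\le i_s$, we then have $1/\theta(i)\le i_s\le N-1-i$. Keeping the terms $r\le1/\theta(i)$ in $\Gamma(i)$ gives $\Gamma(i)\ge e^{-1}\max(1,1/\theta(i))$. By \eqref{eq:green},
\[
D(\pi_K)=\Omega\big((i_s-n)\min(\theta(i_s),1)\big).
\]
Hence $\min(g_K(s)+s,\,1+s)\le\beta<1$, as required. In particular, Step 1 applies to $g_K$.

\emph{Step 3: if $s<s'$ and $g_K(s)+s'<0$, then $s'-s\le\beta$.} Put $I=i_s$ and $J=i_{s'}$. Then $w(J)/w(I)\to1$, so for large $n$,
\[
V(2I)-V(I)\le\frac{2I}J\,\big(1-V(I)\big).
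\]
Since $V(I)\ge q$, a walk at $I$ completes the round trip $I\to2I\to I$ with probability
\[
\frac{V(I)}{V(2I)}\cdot\frac{1-V(2I)}{1-V(I)}\ge1-\frac{4I}{qJ}.
\]
Let $m=\lfloor qJ/(8I)\rfloor$. Under $\pi_K$, the walk reaches $I$ and completes $m$ round trips with probability at least $q/2$. Under $\piref$, this probability is at most $2^{-m}$. By \eqref{eq:dp}, $D(\pi_K)=\Omega(n^{s'-s})$, which proves the step.

\emph{Step 4: counting.} On each component from Step 1, the part where $g_K(s)+s<0$ has length at most $\beta$ by Step 3. The remaining part has length at most $\beta$ by Step 2. So each component has length at most $2\beta$. If $t_j=0$ for some $1\le j<K$, there are at most $K-1$ components. Then $1\le2(K-1)\beta$, a contradiction.

Otherwise the first component is $(0,t)$, where $t=\min(t_1,\dots,t_{K-1},1)>0$. Fix $s<t$. We show by induction that $w_j(0)/w_j(i_s)\to1$ for every $j<K$. This holds for $j=0$. If it holds for all earlier indices, \eqref{eq:walk} gives $\theta_j(1)\le(1+o(1))\theta_j(i_s)$. The proof of Step 1 showed that $g_j(s)+s<0$. Hence $\sum_{l\le i_s}\theta_j(l)\to0$, which completes the induction.

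If also $g_K(s)+s<0$, the same argument applies to $j=K$. It gives $q_K\le nw(0)\le(1+o(1))n/i_s\to0$, which is false. So $0\le g_K(s)+s\le\beta$ on $(0,t)$, and $t\le\beta$. Adding the other components gives $1\le(2K-1)\beta$, again a contradiction.

\paragraph{Part (b): upper bound.} Let $R=n^{1/(2K-1)}$ and $n_j=nR^{2j-1}$ for $1\le j\le K$, so that $n_K=N$. For $1\le j<K$, use only the critic $V_0$ and choose $\theta_j\equiv1/n_j$. Then $d_j(i)$ is proportional to $e^{-i/n_j}$. For a constant $B>0$, the last round can therefore use
\[
\theta=\sum_{j=1}^Kf_j,\qquad f_j(i)=\frac{BR}{n_j}e^{-i/n_j}\quad(j<K),\qquad f_K\equiv\frac{BR}N .
\]
Each $f_j$ is at most $B/n$, and is at least $BR/(en_j)$ on $[1,n_j]$.

For the accuracy, we have $w(l+n)\le e^{-B/e}w(l)$ when $l+n<n_1$, and $w(l)\le e^{-\Omega(R)}$ when $l\ge n_1$. Thus
\[
1-q_K=\sum_{l\ge n}w(l)\le e^{-B/e}+o(1).
\]
Fix $B$ with $e^{-B/e}<1-q$, so that $q_K\ge q$ for large $n$.

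For the divergence, \eqref{eq:green} gives $D(\pi_K)\le\frac K4\sum_j\sum_if_j(i)^2\Gamma(i)$. The term $j=K$ is $O(R)$, because $\Gamma\le1+1/f_K$. Fix $j<K$. Positions $i>n_{j+1}/2$ contribute $o(1)$, since there $f_j(i)\le e^{-R^2/2}$ and $\Gamma(i)\le N$.

For $i\le n_{j+1}/2$, write $f=f_j(i)$ and split the sum defining $\Gamma(i)$ into three ranges. The exponent $\sum_{l=i+1}^{i+r}\theta(l)$ is at least
\[
\frac{rf}e\ \text{ if }r\le n_j,\qquad \frac{n_jf}3+\frac{rB}{eRn_j}\ \text{ if }n_j<r\le\frac{n_{j+1}}2,\qquad \Omega(R)\ \text{ if }r>\frac{n_{j+1}}2 .
\]
Hence $\Gamma(i)=O(1/f+Rn_je^{-n_jf/3})$, and so
\[
f^2\,\Gamma(i)=O\big(f+R\min(f,1/n_j)\big).
\]
Finally, $\sum_if_j(i)=O(R)$ and $\sum_i\min(f_j(i),1/n_j)=O(\ln R)$. Therefore $D(\pi_K)=O(R\ln R)=n^{1/(2K-1)+o(1)}$. \qed

\end{document}
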